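\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rM}{\rho_{\rm M}}
\newcommand{\rS}{\rho_{\rm S}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\EXC}{{\rm EXC}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Minimax-MSE Regression from Any Set of Domains\\ with Finite Unpaired Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression when every labeled example comes from a single domain and only unlabeled examples contain all domains. Michaeli, Eldar and Sapiro found the predictor with the smallest worst-case mean square error (MSE), assuming that all domains are observed during testing and that the single-domain predictors are known exactly. We remove both assumptions. First, we determine the minimax-MSE predictor for an arbitrary test observation, which solves their open single-domain problem. Their minimax-regret predictor turns out to be suboptimal by a factor of at most $4/3$, and this factor is attained. Second, we give distribution-free guarantees for finite training sets with bounded labels. For two domains with $d$ values each, order $d^2/\varepsilon^2$ examples are necessary and sufficient to come within $\varepsilon$ of the minimax MSE. For three domains, the number of examples required is exponential in $d$.

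\medskip\noindent
\emph{Keywords:} partial knowledge, minimax estimation, multi- and single-domain regression, unpaired data, sample complexity.
\end{abstract}

\section{Introduction}

Labels are often collected separately for different sources of data. One corpus may contain transcribed speech and another transcribed lip movements, while recordings with both sound and picture carry no transcription. Similarly, two medical studies may relate one outcome to two different tests, while routine records contain both tests and no outcome. Such data do not determine the joint distribution of the label and the measurements, however many examples are gathered. It is therefore natural to judge a predictor by its worst performance over the distributions that remain possible.

Michaeli, Eldar and Sapiro \cite{MES12}, building on \cite{ME11}, made this approach precise. They assume knowledge of the distribution of the measurements $(X_1,X_2)$, of the second moment of the label $Y$, and of the best predictor of $Y$ from each domain within a given linear class. Their main theorem states that the worst-case mean square error (MSE) is minimized by the best predictor in the sum of the two classes. Two questions remain. What should be done when only $X_1$ is measured during testing? For this setting \cite{MES12} minimizes the worst-case regret, and poses the minimax-MSE problem as open. And how many examples does it take to approach the minimax MSE? In \cite{MES12} the sizes of the labeled sets guide the choice of the classes, but the sampling error is taken to be zero.

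In this paper we treat both questions. We derive the minimax-MSE predictor for any number of domains and any test observation (Theorem~\ref{thm:main}). It is explicit up to one scalar equation, and the main theorem of \cite{MES12} is a special case. The solution yields an exact threshold for when labels from an unobserved domain are useful. We also prove that the worst-case MSE of the minimax-regret predictor is at most $4/3$ times the optimum, with equality in a Gaussian example (Theorem~\ref{thm:ratio}).

We then turn to finite training sets with bounded labels. For two domains with $d_1$ and $d_2$ values, $L_1$ and $L_2$ labeled examples and a known distribution of the measurements, we show that the optimal distribution-free excess over the multi-domain minimax MSE is of order
\[
\min\left\{1,\ \frac{d_1}{L_1}+\frac{d_2}{L_2}+\frac{\min(d_1,d_2)}{\sqrt{\min(L_1,L_2)}}\right\}
\]
(Theorem~\ref{thm:rate}). The upper bound extends to every test observation and allows one domain to be arbitrary (Theorem~\ref{thm:semi}). A further bound covers finite unlabeled sets (Theorem~\ref{thm:unlabeled}). With three domains the population solution is unchanged, but learning it takes exponentially many examples (Theorem~\ref{thm:three}).

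Several lines of work are related to the first part. The settings in which a domain is missing during testing come from multi-modal learning \cite{N11}. The principle that a minimax rule is the Bayes rule of a least favorable distribution is classical; see \cite{VP84,GD04}, its development for supervised learning in \cite{FT16}, and its recent use for missing covariates, with a different uncertainty set, in \cite{L26}. We follow this principle and construct the least favorable distribution for the class of \cite{MES12}. A ridge parameter determined by a scalar equation is familiar from robust least squares \cite{EL97}. In the scalar Gaussian case, our threshold agrees with the known range of feasible correlations in statistical matching \cite{MS01}.

Closest to the second part is the work of Risebrow and Berrett \cite{RB26} on semi-supervised linear regression with missing blocks of covariates. They allow general missingness patterns, but assume a well-specified linear model, and their constants depend on a lower bound for the eigenvalues of the covariance matrix. We assume neither, and different rates result. The generalization bound of \cite{FT16} concerns jointly labeled examples and an enlarged uncertainty set. With $n$ jointly labeled examples, bounded scalar labels and $D$ features, a distribution-free excess MSE of order $D/n$ is attainable \cite{FW02}. Our lower bounds therefore measure the cost of unpaired labels. We use the known connection between two-factor additive models and graph Laplacians \cite{JW19}. Our three-domain construction is in the spirit of Simons' observation that the marginals determine the expectation of a sum of two random variables, but not of three \cite{S77}.

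Section~\ref{sec:problem} describes the data, and Section~\ref{sec:formulation} states the estimation problems. Section~\ref{sec:exact} treats exact statistical knowledge and Section~\ref{sec:finite} treats finite training sets. The proofs are collected in the appendices.

\section{Problem Formulation}
\label{sec:problem}

Let $X=(X_1,\dots,X_K)$ collect the random vectors measured in $K\ge2$ domains, and let $Y\in\RN^N$ be the label. Their joint distribution is $F$, with marginals such as $F_X$ and $F_{X_kY}$. We write $\|\cdot\|$ for the Euclidean norm, $|v|_\infty$ for the largest absolute entry of a vector, $e_i$ for a standard basis vector, and $G^\dag$ for the pseudo-inverse of a matrix. For an $\RN^N$-valued function $f$ of $X$, $\|f\|_p$ is the $L^p$ norm of $\|f(X)\|$. If $Z$ is a function of $X$, then $L^2(Z)$ is the space of square-integrable $\RN^N$-valued functions of $Z$. We put $\HH=L^2(X)$, with inner product $\langle f,h\rangle=\EE[f(X)^Th(X)]$.

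The training data consist of independent draws of two kinds:
\begin{enumerate}
\item for each $k$, a labeled set of $L_k$ examples from $F_{X_kY}$;
\item an unlabeled set of $U$ examples from $F_X$.
\end{enumerate}
Until Section~\ref{sec:unlabeled} we follow \cite{MES12} in regarding $U$ as so large that $F_X$ is known.

The predictor must belong to a given closed subspace $\V\subseteq\HH$. If $Z$ is observed during testing, then $\V=L^2(Z)$. Thus $\V=\HH$ is \emph{multi-domain regression} and $\V=L^2(X_1)$ is \emph{single-domain regression}. One may also take $\V$ to be a parametric linear class.

\section{Estimation Theoretic Formulation}
\label{sec:formulation}

\subsection{Statistical Knowledge}

Fix closed subspaces $\A_k\subseteq L^2(X_k)$. A domain without labeled examples has $\A_k=\{0\}$. Write $\MSE(F,\rho)=\EE[\|Y-\rho(X)\|^2]$. As in \cite{MES12}, let $\F$ be the set of distributions that share with the true distribution the quantities
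\begin{equation}\label{eq:F}
F_X,\qquad c=\EE[\|Y\|^2]<\infty,\qquad \varphi_k=\argmin_{\varphi\in\A_k}\MSE(F,\varphi),\quad k=1,\dots,K.
\end{equation}
Let $\C$ be the closure of $\A_1+\dots+\A_K$. Denote the orthogonal projections onto $\C$, $\C^\perp$ and $\V$ by $P$, $Q$ and $\Pi$, respectively.

The function $\varphi_k$ is the projection of the regression function $m_F=\EE[Y|X]$ onto $\A_k$. Hence the regression functions of two members of $\F$ differ by an element of $\C^\perp$, and the quantities
\begin{equation}
\rM=Pm_F,\qquad \rS=\Pi\rM,\qquad r=\left(c-\|\rM\|_2^2\right)^{1/2}
\end{equation}
are the same for all $F\in\F$. For $K=2$, it is shown in \cite{MES12} that $\rM$ is the multi-domain minimax-MSE predictor, with MSE $r^2$. It is also shown there that for $\V=L^2(X_1)$ the predictor $\rS=\EE[\rM|X_1]$ minimizes the worst-case regret, that is, the worst-case excess over the MSE of $\EE[Y|X_1]$.

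\subsection{Goals}

Our first goal is to find the predictor attaining
\begin{equation}\label{eq:minimax}
W_*=\min_{\rho\in\V}W(\rho),\qquad\text{where}\quad W(\rho)=\sup_{F\in\F}\MSE(F,\rho).
\end{equation}
Our second goal is to approach $W_*$ when the quantities \eqref{eq:F} are not all given. We measure a predictor $\hat\rho\in\V$ computed from the training data by
\begin{equation}
\EXC(F,\hat\rho)=\EE[\MSE(F,\hat\rho)]-W_*.
\end{equation}
Here $F$ is the true distribution, $W_*$ refers to the set $\F$ that it determines, and the expectation is over the training data.

\section{Regression from Any Set of Domains}
\label{sec:exact}

Let $T$ be the restriction of $\Pi Q$ to $\V$. This operator is self-adjoint, and $\langle\rho,T\rho\rangle=\|Q\rho\|_2^2$. In particular, $0\le T\le I$. Define
\begin{equation}\label{eq:path}
\rho_\lambda=(I+\lambda T)^{-1}\rS\quad(\lambda\ge0),\qquad
\tau=\sup_{\lambda\ge0}\lambda\|Q\rho_\lambda\|_2\in[0,\infty],
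\end{equation}
and let $\rho_\infty$ be the projection of $\rM$ onto $\V\cap\C$. All of these are determined by \eqref{eq:F}. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Minimax-MSE prediction]\label{thm:main}
For every $\rho\in\HH$,
\begin{equation}\label{eq:W}
W(\rho)=r^2+\|\rho-\rM\|_2^2+2r\|Q\rho\|_2.
\end{equation}
Problem \eqref{eq:minimax} has a unique solution $\rho_*$, which is given as follows.
\begin{enumerate}
\item If $r<\tau$, then $\rho_*=\rho_\lambda$, where $\lambda\ge0$ is the unique root of $\lambda\|Q\rho_\lambda\|_2=r$.
\item If $r\ge\tau$, then $\rho_*=\rho_\infty$.
\end{enumerate}
In both cases $W_*=c-\|\rho_*\|_2^2$, and there is a distribution in $\F$ under which no predictor in $\V$ has MSE below $W_*$.
\end{theorem}

The labeled sets say nothing about the correlation between $Y$ and $Q\rho$, and the last term of \eqref{eq:W} is the price of using this component. The minimax predictor shrinks it, and removes it entirely once the unexplained part $r$ of the label reaches $\tau$.

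The theorem shows that $\rho_*=\rS$ if and only if $r=0$ or $\rS\in\C$. In all other cases $\rS$ is strictly suboptimal. Its loss is nevertheless bounded, as we prove in Appendix~\ref{app:ratio}.

\begin{theorem}[Worst-case MSE of the minimax-regret predictor]\label{thm:ratio}
We always have $W(\rS)\le\frac43W_*$. The constant cannot be lowered, even for single-domain regression with two scalar Gaussian domains.
\end{theorem}

We next specialize Theorem~\ref{thm:main} to the settings of \cite{MES12}.

\subsection{Multi-Domain and Cross Domain Regression}

If $\C\subseteq\V$, then $\rS=\rM$ and $T\rS=0$. Thus $\tau=0$, $\rho_*=\rM$ and $W_*=r^2$. For $\V=\HH$ this is the main theorem of \cite{MES12}. For $K=2$, $\V=L^2(X_1)$ and $\A_2=\{0\}$ it gives $\rho_*=\varphi_1$.

\subsection{Shared Representation Regression}
\label{sec:shared}

Let $K=2$, $\V=L^2(X_1)$, $\A_1=\{0\}$ and $\A_2=L^2(X_2)$, so that only the unobserved domain has labels. Then $\rS=\EE[\EE[Y|X_2]|X_1]$ and $T=I-M$, where $M\rho=\EE[\EE[\rho|X_2]|X_1]$. With $\alpha=\lambda/(1+\lambda)$,
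\begin{equation}
\rho_\lambda=(1-\alpha)\sum_{j\ge0}\alpha^jM^j\rS.
\end{equation}
The prediction is passed back and forth between the domains a geometrically distributed number of times. This is the form of the label spreading method of \cite{Z04}, and Theorem~\ref{thm:main} identifies the parameter that makes it minimax.

As an example, let $X_1$ and $X_2$ be jointly Gaussian with zero means, unit variances and correlation $a\in(0,1)$. Let $c=1$ and $\varphi_2=bX_2$ with $b\in(0,1)$. Then $r^2=1-b^2$, $\rS=abX_1$ and $T\rS=(1-a^2)\rS$, which gives
\begin{equation}\label{eq:gauss}
\rho_*=\max\left\{0,\ ab-\sqrt{(1-a^2)(1-b^2)}\right\}X_1.
\end{equation}
Transfer is therefore useful in the worst case exactly when $a^2+b^2>1$.

\subsection{Regression with Side Information}

Let $\V=L^2(X_1)$, with arbitrary classes $\A_k$ such that $\V\cap\C=\A_1$. Then $\rho_\infty=\varphi_1$. If $r<\tau$, we have $T\rho_*\ne0$ and hence $\rho_*\ne\varphi_1$. By uniqueness, the labels of the unobserved domains allow a strictly smaller worst-case MSE than that of $\varphi_1$ if and only if $r<\tau$. When $T$ has an orthonormal eigenbasis $\{v_j\}$ with eigenvalues $\{t_j\}$, this condition reads
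\begin{equation}
r^2<\sum_{j:\,t_j>0}\frac{\langle\rS,v_j\rangle^2}{t_j}.
\end{equation}

\section{Regression with Finite Training Sets}
\label{sec:finite}

Throughout this section the true distribution satisfies $\|Y\|\le1$, as is the case for class indicators. None of the bounds depends on $N$.

Substituting sample moments into the formula for $\rM$ requires inverting a Gram matrix that may be arbitrarily close to singular. The resulting $L^2$ error has no distribution-free bound. We show that the $L^1$ error does have one, and that a convex correction turns it into an $L^2$ bound. From the corrected estimates $\hat\rho_{\rm M}\in\C$ and $\hat r\ge0$ we form
\begin{equation}\label{eq:plugin}
\hat\rho=\argmin_{\rho\in\V}\left\{\|\rho-\hat\rho_{\rm M}\|_2^2+2\hat r\|Q\rho\|_2\right\},
\end{equation}
which is computed by the formulas of Theorem~\ref{thm:main}.

\subsection{Two-Domain Semi-Parametric Regression}

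Let $K=2$, $\A_1=L^2(X_1)$ and $\A_2=L^2(J)$, where $J\in\{1,\dots,d\}$ is a function of $X_2$, such as a category or the cell of a quantizer. The domain $X_1$ is unrestricted. Put
\[
q=\EE[e_J|X_1],\qquad w=e_J-q,\qquad G=\EE[ww^T],\qquad \beta=\EE[e_JY^T]-\EE[qY^T].
\]
The space $\C$ is the orthogonal sum of $\A_1$ and the space of linear functions of $w$. Let $P'$ be the projection onto the latter. This gives the innovation form of \cite{MES12},
\begin{equation}\label{eq:innovation}
\rM=\varphi_1+f,\qquad f=P'm_F=\beta^TG^\dag w.
\end{equation}
Our estimator has three steps.
\begin{enumerate}
\item Apply any regression method to $\lfloor L_1/2\rfloor$ examples of the first labeled set, obtaining $\hat\varphi\in\A_1$ with $\|\hat\varphi\|_\infty\le1$. Let $\hat s$ be its average squared error on the rest of that set.
\item Estimate the two terms of $\beta$ by sample means over the second and first labeled sets, respectively, and put $\bar f=\hat\beta^TG^\dag w$. Let $\hat f$ be a point of $\{P'm:\|m\|_\infty\le1\}$ closest to $\bar f$ in $L^1$.
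\item Use \eqref{eq:plugin} with $\hat\rho_{\rm M}=\hat\varphi+\hat f$ and $\hat r^2=\max\{0,\hat s-\|\hat f\|_2^2\}$.
\end{enumerate}
Appendix~\ref{app:semi} establishes the following guarantee.

\begin{theorem}[Finite labeled sets]\label{thm:semi}
Let $L_1\ge2$ and $L_2\ge1$. For every distribution with $\|Y\|\le1$ and every closed subspace $\V$,
\begin{equation}
\EXC(F,\hat\rho)\le\EE[W(\hat\rho)]-W_*\le4\,\EE\left[\|\hat\varphi-\varphi_1\|_2^2\right]+32\,d\sqrt{\frac1{L_1}+\frac1{L_2}}.
\end{equation}
\end{theorem}

The first term is the error of ordinary regression in the first domain. The second is the cost of fusion. It depends neither on the nature of $X_1$ nor on the strength of the dependence between the domains.

\subsection{The Optimal Rate for Two Domains}

From now on $X_k$ takes at most $d_k$ values and $\A_k=L^2(X_k)$. The next result, proved in Appendix~\ref{app:rate}, shows that Theorem~\ref{thm:semi} is tight in all four parameters.

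\begin{theorem}[Optimal two-domain rate]\label{thm:rate}
Let $K=2$, $\V=\HH$, $d_1,d_2\ge2$ and $L_1,L_2\ge1$. Up to universal constant factors,
\begin{equation}\label{eq:rate}
\inf_{\hat\rho}\sup_F\EXC(F,\hat\rho)\asymp\min\left\{1,\ \frac{d_1}{L_1}+\frac{d_2}{L_2}+\frac{\min(d_1,d_2)}{\sqrt{\min(L_1,L_2)}}\right\}.
\end{equation}
The supremum is over all distributions on the given alphabets with $\|Y\|\le1$. The infimum is over all methods that are given $F_X$ and the two labeled sets.
\end{theorem}

The last term is governed by the smaller labeled set, so no number of labels in one domain compensates for a shortage in the other. The proof also shows that a restriction such as the finiteness of $J$ is needed in Theorem~\ref{thm:semi}. For two real-valued domains with linear classes, the distribution-free excess stays above a universal constant for all $L_1$ and $L_2$.

\subsection{Finite Unlabeled Sets and More Domains}
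\label{sec:unlabeled}

We now also drop the knowledge of $F_X$. Let $D=d_1+\dots+d_K$, and put $\Delta=1$ if $K=2$ and $\Delta=K^{D/2}$ if $K\ge3$. The estimator is obtained by applying the $L^1$ correction and \eqref{eq:plugin} with the empirical distribution of the unlabeled set in place of $F_X$. It is specified and analyzed in Appendix~\ref{app:unlabeled}.

\begin{theorem}[Finite labeled and unlabeled sets]\label{thm:unlabeled}
Let $\V=L^2(Z)$ for a given function $Z$ of $X$, and let $n=\min(L_1,\dots,L_K,U)\ge1$. There is a predictor $\hat\rho$, computed from the training sets alone, such that every distribution with $\|Y\|\le1$ satisfies
\begin{equation}
\EXC(F,\hat\rho)\le\frac{C\,KD\Delta}{\sqrt n},
\end{equation}
where $C$ is a universal constant.
\end{theorem}

For two domains with $d$ values each, order $d^2/\varepsilon^2$ examples per set thus give an excess of at most $\varepsilon$. By Theorem~\ref{thm:rate}, multi-domain regression requires this many examples in each labeled set once $\varepsilon$ is below a universal constant.

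For three domains the bound is exponential in $d$. This is unavoidable, as we prove in Appendix~\ref{app:three}.

\begin{theorem}[Three domains]\label{thm:three}
Let $K=3$, $\V=\HH$ and $d_1=d_2=d_3=d\ge2$. There are two distributions $F_+$ and $F_-$ with the same $F_X$, with $Y\in\{-1,1\}$ and with $W_*=0$, such that every method that is given $F_X$ and the labeled sets satisfies
\begin{equation}
\max_{F\in\{F_+,F_-\}}\EE[\MSE(F,\hat\rho)]\ge1-(L_1+L_2+L_3)\,2^{-d}.
\end{equation}
\end{theorem}

In this example the exact single-domain predictors, together with $F_X$, determine the label without error. Yet with $o(2^d)$ labels no method improves noticeably on predicting zero. Combining the last two theorems, the number of examples needed for any fixed excess $\varepsilon\le1/2$ with three domains is $2^{\Theta(d)}$.

\section{Conclusion}

We determined the minimax-MSE predictor from an arbitrary test observation, including the single-domain case left open in \cite{MES12}, and the exact factor that is lost by minimizing the regret instead. We also determined the order of the number of labels needed to approach the multi-domain minimax MSE with two finite domains, and showed that this number becomes exponential with three. We do not know whether the dependence on $U$ in Theorem~\ref{thm:unlabeled} is optimal when the unlabeled set is the smallest one, and we have not determined the base of the exponential for three domains.

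\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first show that
\begin{equation}\label{eq:ball}
\{m_F:F\in\F\}=\{\rM+h:\ h\in\C^\perp,\ \|h\|_2\le r\}.
\end{equation}
If $F\in\F$, then $Pm_F=\rM$ and $\|m_F\|_2^2\le c$, which gives one inclusion. Conversely, given such an $h$, let $X\sim F_X$ and
\[
Y=\rM(X)+h(X)+(r^2-\|h\|_2^2)^{1/2}\,\sigma e_1,
\]
where $\sigma$ is an independent uniform sign. This label has regression function $\rM+h$ and reproduces all the quantities \eqref{eq:F}.

If $m_F=\rM+h$, then
\begin{equation}\label{eq:mse}
\MSE(F,\rho)=c-2\langle\rM+h,\rho\rangle+\|\rho\|_2^2=r^2+\|\rho-\rM\|_2^2-2\langle h,Q\rho\rangle.
\end{equation}
Maximizing over $h$ proves \eqref{eq:W}.

Let $\mu$ be the spectral measure of $T$ associated with $\rS$. Then
\[
\lambda^2\|Q\rho_\lambda\|_2^2=\int_{(0,1]}\frac{\lambda^2t}{(1+\lambda t)^2}\,d\mu(t).
\]
This function of $\lambda$ is continuous and nondecreasing, vanishes at zero, and tends to $\tau^2=\int_{(0,1]}t^{-1}d\mu(t)$. It is strictly increasing if $\tau>0$. Hence the root in the first case exists and is unique. Moreover, $\ker T=\V\cap\C$. By the spectral theorem, $\rho_\lambda$ converges as $\lambda\to\infty$ to the projection of $\rS$ onto this space, which is $\rho_\infty$.

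Let $\rho_*$ be the predictor specified in the theorem. We construct $h_*\in\C^\perp$ such that
\begin{equation}\label{eq:saddle}
\|h_*\|_2\le r,\qquad \Pi(\rM+h_*)=\rho_*,\qquad \langle h_*,Q\rho_*\rangle=-r\|Q\rho_*\|_2.
\end{equation}
The functions $h_\lambda=-\lambda Q\rho_\lambda$ satisfy $\Pi(\rM+h_\lambda)=\rS-\lambda T\rho_\lambda=\rho_\lambda$. If $r<\tau$, take $h_*=h_\lambda$ at the root $\lambda$. If $r\ge\tau$, then $\|h_\lambda\|_2\le r$ for all $\lambda$, and we take a weak limit $h_*$ along a sequence $\lambda\to\infty$. The first two conditions of \eqref{eq:saddle} pass to the limit, and the third holds because $Q\rho_\infty=0$.

Let $F_*\in\F$ have regression function $\rM+h_*$. By \eqref{eq:mse} and the second condition of \eqref{eq:saddle}, every $\rho\in\V$ satisfies
\[
W(\rho)\ge\MSE(F_*,\rho)=c-\|\rho_*\|_2^2+\|\rho-\rho_*\|_2^2.
\]
By the third condition, the inequality is an equality at $\rho=\rho_*$. This proves all the remaining claims. \qed

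\section{Proof of Theorem~\ref{thm:ratio}}
\label{app:ratio}

Take $F\in\F$ and write $m_F=\rM+h$. Put $u=\rM-\rS$ and $v=h-\Pi h$. Since $h\perp\rM$ and $u\perp\V$,
\[
c-\|\rS\|_2^2=r^2+\|u\|_2^2,\qquad \langle h,\rS\rangle=-\langle u,v\rangle,\qquad \|\Pi h\|_2^2\le r^2-\|v\|_2^2.
\]
In particular, $\MSE(F,\rS)=r^2+\|u\|_2^2+2\langle u,v\rangle$. By \eqref{eq:ball}, some member of $\F$ has regression function $\rM+h/2$. The smallest MSE over $\V$ under that distribution is a lower bound on $W_*$, so
\begin{align*}
W_*\ge c-\|\rS+\tfrac12\Pi h\|_2^2
&\ge\tfrac34r^2+\|u\|_2^2+\langle u,v\rangle+\tfrac14\|v\|_2^2\\
&=\tfrac34\MSE(F,\rS)+\tfrac14\|u-v\|_2^2.
\end{align*}
Taking the supremum over $F$ proves the inequality.

For equality, set $a^2=b^2=1/3$ in the example of Section~\ref{sec:shared}. By \eqref{eq:gauss}, $\rho_*=0$ and $W_*=1$. On the other hand, $r^2=2/3$, $\|\rS-\rM\|_2^2=2/9$ and $\|Q\rS\|_2^2=2/27$. Hence \eqref{eq:W} gives $W(\rS)=2/3+2/9+4/9=4/3$. \qed

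\section{Proof of Theorem~\ref{thm:semi}}
\label{app:semi}

We start with two lemmas, which are used again in Appendix~\ref{app:unlabeled}.

\begin{lemma}\label{lem:stable}
The predictor \eqref{eq:plugin} satisfies $W(\hat\rho)-W_*\le2\|\hat\rho_{\rm M}-\rM\|_2^2+2|\hat r^2-r^2|$.
\end{lemma}

\begin{proof}
Let $\hat W$ be the objective in \eqref{eq:plugin}, and put $t=\|\hat\rho-\rho_*\|_2$ and $\epsilon=\|\hat\rho_{\rm M}-\rM\|_2+|\hat r-r|$. Strong convexity gives $\hat W(\hat\rho)\le\hat W(\rho_*)-t^2$. By \eqref{eq:W}, the function $W-\hat W$ is $2\epsilon$-Lipschitz. Therefore $W(\hat\rho)-W_*\le2\epsilon t-t^2\le\epsilon^2$. The claim follows because $|\hat r-r|^2\le|\hat r^2-r^2|$.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $P'$ be an orthogonal projection of finite rank in $\HH$, and let $\mathcal K=\{P'm:\|m\|_\infty\le1\}$. Let $f\in\mathcal K$ and $\bar f\in\HH$, and let $\hat f$ be a point of $\mathcal K$ closest to $\bar f$ in $L^1$. Then
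\[
\|\hat f-f\|_2^2\le4\|\bar f-f\|_1,\qquad \left|\|\hat f\|_2^2-\|f\|_2^2\right|\le4\|\bar f-f\|_1.
\]
\end{lemma}

\begin{proof}
The set $\mathcal K$ is a finite-dimensional image of a weakly compact convex set, so a closest point exists. Ties can be broken by the smallest $L^2$ norm. By the triangle inequality, $\|\hat f-f\|_1\le2\|\bar f-f\|_1$. Write $f=P'm$ and $\hat f=P'\hat m$ with $\|m\|_\infty,\|\hat m\|_\infty\le1$. Then
\[
\|\hat f-f\|_2^2=\langle\hat f-f,\hat m-m\rangle,\qquad \|\hat f\|_2^2-\|f\|_2^2=\langle\hat f-f,\hat m+m\rangle.
\]
Both are at most $2\|\hat f-f\|_1$ in absolute value.
\end{proof}

We now bound the $L^1$ error of $\bar f$. Put $\delta=(1/L_1+1/L_2)^{1/2}$. For a fixed $v\in\RN^d$, both $|v^Te_J|$ and $|v^Tq|$ are at most $|v|_\infty$. The labeled sets are independent, so $\EE[\|(\hat\beta-\beta)^Tv\|^2]\le\delta^2|v|_\infty^2$. Consequently,
\begin{equation}\label{eq:l1}
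\EE[\|\bar f-f\|_1]\le\delta\,\EE[|G^\dag w|_\infty].
\end{equation}

Let $\gamma_{ij}=\EE[q_iq_j]=\EE[1_{\{J=i\}}q_j]$. The off-diagonal entries of $G$ are $-\gamma_{ij}$ and its rows sum to zero. Thus
\[
G=\sum_{i<j}\gamma_{ij}(e_i-e_j)(e_i-e_j)^T
\]
is the Laplacian of a weighted graph on $\{1,\dots,d\}$. Suppose that $i\ne j$ and $\gamma_{ij}>0$, and let $v=G^\dag(e_i-e_j)$. This vector solves $Gv=e_i-e_j$, vanishes outside the connected component of $i$ and $j$, and sums to zero. By the maximum principle, its maximum over that component is attained at $i$ and its minimum at $j$. Hence
\[
|G^\dag(e_i-e_j)|_\infty\le v_i-v_j=(e_i-e_j)^TG^\dag(e_i-e_j).
\]
Since $w=\sum_jq_j(e_J-e_j)$, we obtain
\begin{equation}\label{eq:foster}
\EE[|G^\dag w|_\infty]\le\sum_{i\ne j}\gamma_{ij}(e_i-e_j)^TG^\dag(e_i-e_j)=2\tr(G^\dag G)\le2(d-1).
\end{equation}
The equality here is Foster's identity for effective resistances \cite{F49}.

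By \eqref{eq:l1} and \eqref{eq:foster}, both errors in Lemma~\ref{lem:correct} have expectation at most $8(d-1)\delta$. Put $\epsilon_1=\EE[\|\hat\varphi-\varphi_1\|_2^2]$. The decomposition \eqref{eq:innovation} is orthogonal, so
\[
\EE[\|\hat\rho_{\rm M}-\rM\|_2^2]\le\epsilon_1+8(d-1)\delta.
\]
Next, $r^2=\MSE(F,\varphi_1)-\|f\|_2^2$. Given $\hat\varphi$, the statistic $\hat s$ is an average of at least $L_1/2$ independent variables in $[0,4]$, with mean $\MSE(F,\varphi_1)+\|\hat\varphi-\varphi_1\|_2^2$. Therefore
\[
\EE[|\hat r^2-r^2|]\le\epsilon_1+2\sqrt{2/L_1}+8(d-1)\delta.
\]
Lemma~\ref{lem:stable} now gives $\EE[W(\hat\rho)]-W_*\le4\epsilon_1+32(d-1)\delta+4\sqrt2\,\delta\le4\epsilon_1+32d\delta$. Finally, $\MSE(F,\hat\rho)\le W(\hat\rho)$ because $F\in\F$. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\paragraph{Upper bound.}
The zero predictor has excess at most $1$, so we may assume $L_1,L_2\ge2$. By symmetry, let $d_2\le d_1$. We apply Theorem~\ref{thm:semi} with $J=X_2$. With $n=\lfloor L_1/2\rfloor$, the estimate
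\[
\frac1{n\,\PP(X_1=x)}\sum_{\ell=1}^nY^\ell\,1_{\{X_1^\ell=x\}}
\]
of $\varphi_1(x)$ is unbiased and has variance at most $1/(n\PP(X_1=x))$. Let $\hat\varphi(x)$ be its projection onto the unit ball. Then $\EE[\|\hat\varphi-\varphi_1\|_2^2]\le d_1/n\le3d_1/L_1$, which proves the upper bound.

\paragraph{A two-point inequality.}
The lower bounds use the methods of Le Cam and Assouad \cite{T09}. In all our examples $Y\in\{-1,1\}$ (multiplied by $e_1$ if $N>1$) and $m_F\in\C$. Thus $\EXC(F,\hat\rho)=\EE[\|\hat\rho-m_F\|_2^2]$.

Suppose that $F_+$ and $F_-$ share $F_X$, that their regression functions are $m$ and $-m$ on a set $\Omega$, and that the distributions of their training data are within total variation distance $t$. Integrating the inequality $\frac12(z-m)^2+\frac12(z+m)^2\ge m^2$ against the common part of these two distributions gives
\begin{equation}\label{eq:lecam}
\tfrac12\EE_+\left[\|(\hat\rho-m)1_\Omega\|_2^2\right]+\tfrac12\EE_-\left[\|(\hat\rho+m)1_\Omega\|_2^2\right]\ge(1-t)\|m1_\Omega\|_2^2.
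\end{equation}
If only the $k$th labeled set differs in distribution, and the $\chi^2$ divergence per example is at most $1/L_k$, then the total Kullback--Leibler divergence is at most $1$. Pinsker's inequality then allows $t=2^{-1/2}$.

\paragraph{The fusion term.}
Let $d=\min(d_1,d_2)$. Since the construction uses only $d$ values in each domain, we may assume $L_2\le L_1$. Let $X$ be supported on the $2d-1$ points
\[
x^{(1)},\dots,x^{(2d-1)}=(1,1),(2,1),(2,2),(3,2),\dots,(d,d).
\]
Each point introduces a new value of one coordinate, so every function on this support belongs to $\C$. Give each of the $2d-3$ inner points the probability
\[
p=\min\left\{\frac1{4d},\frac1{8\sqrt{L_2}}\right\},
\]
and split the rest equally between the two end points. Each end point then has probability at least $1/4$. Define $F_\pm$ by
\[
\EE_\pm[Y1_{\{X=x^{(1)}\}}]=0,\qquad \EE_\pm[Y1_{\{X=x^{(j)}\}}]=\pm(-1)^jp\quad(j\ge2).
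\]
The regression functions are $\pm m$, where $|m|=1$ at the inner points. Hence $\|m\|_2^2\ge(2d-3)p\ge dp/2$.

The alternating signs cancel on every event $\{X_1=i\}$, so $F_{X_1Y}$ is the same under both distributions. They also cancel on $\{X_2=i\}$ unless $i\in\{1,d\}$. Thus the two versions of $F_{X_2Y}$ differ on four atoms. On each of these atoms the difference is $p$, and both probabilities are at least $(1/4-p)/2\ge1/16$. The $\chi^2$ divergence is therefore at most $64p^2\le1/L_2$. By \eqref{eq:lecam}, the excess under $F_+$ or $F_-$ is at least $(1-2^{-1/2})dp/2$, which is of order $\min\{1,d/\sqrt{L_2}\}$.

For the remark following the theorem, take $d\ge2\sqrt{L_2}$, write $m=m_1(X_1)+m_2(X_2)$, and replace each $X_k$ by $m_k(X_k)$. The regression functions become linear, and the total variation distance does not increase. The lower bound $(1-2^{-1/2})/8$ therefore holds for linear classes.

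\paragraph{The single-domain terms.}
Let $X_2$ be constant and let $X_1$ be uniform on $s=\lfloor d_1/2\rfloor$ pairs of values. Put $\gamma^2=\frac18\min\{1,s/L_1\}$. For $\sigma\in\{-1,1\}^s$, let the regression function take the values $\sigma_i\gamma$ and $-\sigma_i\gamma$ on the $i$th pair. Then $F_{X_2Y}$ does not depend on $\sigma$. Changing one sign changes $F_{X_1Y}$ by a $\chi^2$ divergence of $4\gamma^2/(s(1-\gamma^2))\le1/L_1$. Apply \eqref{eq:lecam} with $\Omega$ equal to the $i$th pair, average over the other signs and sum over $i$. The average excess is at least $(1-2^{-1/2})\gamma^2$, which is of order $\min\{1,d_1/L_1\}$. The same argument applies to the second domain. The largest of the three lower bounds is of the order stated in \eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{thm:unlabeled}}
\label{app:unlabeled}

If $n<D^2$, the zero predictor satisfies the bound. We therefore assume $n\ge D^2$.

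\paragraph{The estimator.}
For the analysis, attach unobserved labels $Y^u$ to the unlabeled examples $X^u$, so that the pairs are independent draws from $F$. Let $\tilde F$ be their empirical distribution. A tilde marks an object of Section~\ref{sec:formulation} computed for $\tilde F$. The marginal $\tilde F_X$, and hence the projections $\tilde P$, $\tilde Q$ and $\tilde\Pi$, are known from the data.

Let $a(x)\in\{0,1\}^D$ be the concatenation of the indicator vectors of $x_1,\dots,x_K$. Put
\[
a_u=a(X^u),\qquad G=\sum_{u=1}^Ua_ua_u^T,\qquad \beta=\EE[a(X)Y^T],\qquad \tilde\beta=\frac1U\sum_{u=1}^Ua_u(Y^u)^T.
\]
The least squares formula gives $\tilde\rho_{\rm M}(X^u)=U\tilde\beta^TG^\dag a_u$. Form $\hat\beta$ by estimating the $k$th block of $\beta$ by its sample mean over the $k$th labeled set, and put $\bar f(X^u)=U\hat\beta^TG^\dag a_u$. The $L^1(\tilde F_X)$ distance from $\bar f$ to $\tilde\rho_{\rm M}$ is
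\[
\Xi=\sum_{u=1}^U\|(\hat\beta-\tilde\beta)^TG^\dag a_u\|.
\]
Let $\hat\rho_{\rm M}$ be the correction of $\bar f$ given by Lemma~\ref{lem:correct}, applied under $\tilde F_X$ with $P'=\tilde P$. Let $\hat c$ be the mean of $\|Y\|^2$ over the first labeled set, and put $\hat r^2=\max\{0,\hat c-U^{-1}\sum_u\|\hat\rho_{\rm M}(X^u)\|^2\}$. Solve \eqref{eq:plugin} under $\tilde F_X$, set the solution to zero at unseen values of $Z$, and project its values onto the unit ball. This defines $\hat\rho$.

The last projection cannot increase the MSE under $\tilde F$. Lemmas~\ref{lem:stable} and~\ref{lem:correct}, applied to $\tilde F$, therefore give
\begin{equation}\label{eq:emp}
\MSE(\tilde F,\hat\rho)\le\tilde W_*+16\,\Xi+2|\hat c-\tilde c|,
\end{equation}
and $\EE[|\hat c-\tilde c|]\le n^{-1/2}$.

\paragraph{Passing from $\tilde F$ to $F$.}
For each $x$, the empirical versions of $\PP(X=x)$ and $\EE[Y1_{\{X=x\}}]$ have expected error at most $(\PP(X=x)/U)^{1/2}$. Expanding the square, and using $\EE[\tilde c]=c$ and $\|\hat\rho(x)\|\le1$, we get
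\begin{equation}\label{eq:transfer}
\EE[\MSE(F,\hat\rho)-\MSE(\tilde F,\hat\rho)]\le3\sum_x\sqrt{\frac{\PP(X=x)}U}\le3\sqrt{\frac{d_1\cdots d_K}U}\le\frac{3D\Delta}{\sqrt n}.
\end{equation}

We also claim that $\EE[\tilde W_*]\le W_*$. Fix a function $\rho$ of $Z$ and an additive function $\xi(x)=\sum_k\xi_k(x_k)$. The moment $\EE[Y^T\xi]$ is constant over $\F$, so the Cauchy--Schwarz inequality gives
\[
W(\rho)\le\Phi_F(\rho,\xi):=c+\|\rho\|_2^2-2\EE[Y^T\xi]+2\sqrt c\,\|\rho-\xi\|_2.
\]
The same bound holds for $\tilde F$. Applying Cauchy--Schwarz to the expectation of its last term yields $\EE[\tilde W_*]\le\EE[\Phi_{\tilde F}(\rho,\xi)]\le\Phi_F(\rho,\xi)$. Now take $\xi=P\rho+t\rM$, for which
\[
\Phi_F(\rho,\xi)=r^2+\|\rho-\rM\|_2^2+2\sqrt c\left(\|Q\rho\|_2^2+t^2\|\rM\|_2^2\right)^{1/2}-2t\|\rM\|_2^2.
\]
If $r>0$, this equals \eqref{eq:W} at $t=\|Q\rho\|_2/r$. If $r=0$, it tends to \eqref{eq:W} as $t\to\infty$. Choosing $\rho=\rho_*$ proves the claim.

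In view of \eqref{eq:emp} and \eqref{eq:transfer}, it remains to show that
\begin{equation}\label{eq:Xi}
\EE[\Xi]\le13\,KD\Delta/\sqrt n.
\end{equation}
The difficulty is that $G$ and $\tilde\beta$ come from the same sample.

\paragraph{A determinantal expansion.}
Let $G_\eta=G+\eta I$ with $\eta>0$. Since $a_u$ lies in the range of $G$, we have $G_\eta^{-1}a_u\to G^\dag a_u$ as $\eta\to0$. By Fatou's lemma, it suffices to prove \eqref{eq:Xi} with $G_\eta^{-1}$ in place of $G^\dag$.

Consider the $U+D$ rows $a_1^T,\dots,a_U^T,e_1^T,\dots,e_D^T$, and write $[U]=\{1,\dots,U\}$. For a set $S$ of $D$ row indices, let $A_S$ be the corresponding square matrix, and put
\[
\pi(S)=\eta^{|S\setminus[U]|}\det(A_S)^2/\det G_\eta.
\]
If $A_S$ is invertible and $u\in S$, let $\theta_{S,u}$ be the column of $A_S^{-1}$ corresponding to row $u$. Otherwise let $\theta_{S,u}=0$. The Cauchy--Binet formula shows that $\sum_S\pi(S)=1$. Together with Cramer's rule, it gives
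\begin{equation}\label{eq:jacobi}
G_\eta^{-1}a_u=\sum_{S\ni u}\pi(S)\,\theta_{S,u},\qquad u\in[U].
\end{equation}
This is the classical representation of a weighted least squares solution as an average of solutions of square subsystems \cite{BT90}.

We have $|\theta_{S,u}|_\infty\le\Delta$. For $K=2$ the rows form the incidence matrix of a bipartite multigraph together with an identity matrix, which is totally unimodular. For $K\ge3$, Hadamard's inequality bounds the cofactors by $K^{D/2}$, and $\det A_S$ is an integer.

Below, $\sum_{S,u}$ ranges over all $S$ and all $u\in S\cap[U]$, so that $\sum_{S,u}\pi(S)\le D$. By \eqref{eq:jacobi}, we must bound the expectation of $\sum_{S,u}\pi(S)\|(\hat\beta-\tilde\beta)^T\theta_{S,u}\|$. The labeled sets are independent of each other and of the unlabeled set, so
\begin{equation}\label{eq:labeledpart}
\EE\Big[\sum_{S,u}\pi(S)\|(\hat\beta-\beta)^T\theta_{S,u}\|\Big]\le D\Delta\sqrt{K/n}.
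\end{equation}
For the other part, write
\[
(\tilde\beta-\beta)^T\theta_{S,u}=\frac1U\sum_{i=1}^U\zeta_i,\qquad \zeta_i=\zeta_i(S,u)=(\theta_{S,u}^Ta_i)Y^i-\beta^T\theta_{S,u}.
\]
Here $\|\zeta_i\|\le B:=2K\Delta$. The indices $i\in S$ contribute at most $D^2B/U$ in total. By Cauchy--Schwarz, the expected contribution of the remaining indices is at most $\sqrt{D\Sigma}/U$, where
\[
\Sigma=\EE\Big[\sum_{S,u}\pi(S)\Big\|\sum_{i\in[U]\setminus S}\zeta_i\Big\|^2\Big].
\]

\paragraph{Bounding $\Sigma$.}
The diagonal terms of the square contribute at most $DB^2U$. For the cross terms we leave out two examples, as is done in second-moment bounds for stable algorithms \cite{FV18}.

Fix $i\ne j$ and condition on the other $U-2$ pairs $(X^u,Y^u)$. Put $G'=G_\eta-a_ia_i^T-a_ja_j^T$. For $s,t\in\{i,j\}$, let $R_{st}=a_s^T(G')^{-1}a_t$ and $\ell_s=R_{ss}/(1+R_{ss})$. If $S$ contains neither $i$ nor $j$, then
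\[
\pi(S)=\pi'(S)/\Lambda,\qquad \Lambda=\frac{\det G_\eta}{\det G'}=(1+R_{ii})(1+R_{jj})-R_{ij}^2\ge1,
\]
where $\pi'$ is the probability distribution defined like $\pi$ after deleting the two rows. Both $\pi'(S)$ and $\theta_{S,u}$ are fixed by the conditioning. Thus $\zeta_i$ and $\zeta_j$ are conditionally independent and centered. In the conditional expectation of $\zeta_i^T\zeta_j/\Lambda$, we may therefore add to $1/\Lambda$ any bounded function of just one of the two examples. We replace $1/\Lambda$ by
\[
\frac1\Lambda-\frac1{1+R_{ii}}-\frac1{1+R_{jj}}+1=\ell_i\ell_j+\frac{R_{ij}^2}{\Lambda(1+R_{ii})(1+R_{jj})}.
\]
This lies in $[0,2\ell_i\ell_j]$, because $R_{ij}^2\le R_{ii}R_{jj}$. Hence the ordered pair $(i,j)$ contributes at most $2DB^2\,\EE[\ell_i\ell_j]$ to $\Sigma$.

Choose disjoint subsets $I_i\ni i$ and $I_j\ni j$ of $[U]$, each of size $\lfloor U/2\rfloor$. Deleting rows from $G'$ can only increase $R_{ii}$, so the Sherman--Morrison formula gives
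\[
\ell_i\le a_i^T\Big(\eta I+\sum_{u\in I_i}a_ua_u^T\Big)^{-1}a_i,
\]
and likewise for $j$. The two upper bounds are independent. The analogous quantities for all members of $I_i$ are exchangeable and sum to at most $D$. Each upper bound thus has mean at most $D/\lfloor U/2\rfloor\le3D/U$. Summing over the pairs $(i,j)$ and using $U\ge D^2$, we obtain
\[
\Sigma\le DB^2(U+18D^2)\le19DB^2U.
\]
The part involving $\tilde\beta-\beta$ therefore has expectation at most $(1+\sqrt{19})DB/\sqrt U\le12KD\Delta/\sqrt n$. Adding \eqref{eq:labeledpart} proves \eqref{eq:Xi}. \qed

\section{Proof of Theorem~\ref{thm:three}}
\label{app:three}

Let each domain take the values $0,\dots,d-1$, and put $\kappa=(\frac23+\sum_{j=0}^{d-2}2^{-j})^{-1}\le\frac35$. Define $F_+$ as follows.
\begin{itemize}
\item With probability $2\kappa/3$, let $X=(0,0,0)$ and $Y=-1$.
\item For $j=0,\dots,d-2$, with probability $\kappa2^{-j}$, let $X$ be a uniformly random arrangement of $(j,j,j+1)$ and let $Y=(-1)^j$.
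\end{itemize}
Let $F_-$ be the distribution of $(X,-Y)$.

Set $t_0=-1/3$ and $t_{j+1}=(-1)^j-2t_j$. Under $F_\pm$ we have $Y=\pm(t_{X_1}+t_{X_2}+t_{X_3})$. Hence $\rM=Y$ and $W_*=0$ for both distributions.

Fix a domain $k$. Under $F_+$,
\begin{align*}
\EE[Y1_{\{X_k=0\}}]&=-\tfrac23\kappa+\tfrac23\kappa=0,\\
\EE[Y1_{\{X_k=j\}}]&=(-1)^j\kappa\left(\tfrac23\,2^{-j}-\tfrac13\,2^{-(j-1)}\right)=0,\qquad 1\le j\le d-2.
\end{align*}
So the two versions of $F_{X_kY}$ agree outside the event $\{X_k=d-1\}$, whose probability is $\frac13\kappa2^{-(d-2)}\le2^{-d}$. The distributions of the training data are therefore within total variation distance $(L_1+L_2+L_3)2^{-d}$. The theorem follows from \eqref{eq:lecam}, with $\Omega$ the whole space and $\|m\|_2=1$. \qed

\end{document}
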